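# Tight Limits of Static Power-Privacy Control for Decentralized Learning over Wireless Multicast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air aggregation lets the neighbors of a receiver share their privacy noise, but a multicasting node has only one amplitude for all of its receivers. We determine how much of the saving power control can retain in the framework of Ziaeddini, Yakimenka and Kliewer. That framework uses static powers, independent Gaussian noise, no thermal noise, and a per-iteration privacy condition on every link, which we calibrate with node-wise sensitivities. In units of a trusted server's noise, the noise entering the common model is at least the fractional total domination number $\tau$ of the graph. For $K$ nodes whose gains differ by at most a factor $R$, the best power allocation exceeds $\tau$ by a worst-case factor $\Theta(\min\{K,(R^2K)^{2/3}\})$. A factor $K^{2/3}$ can therefore be lost even when all gains are equal. A rule based on one linear program attains this factor, and improving its exponent as an approximation ratio is NP-hard. If nodes may slow down their mixing, we find the worst-case factor up to constants and an additive $O(\log K)$. For smooth, strongly convex losses with exact gradients and an interior minimizer, the same noise cost governs the coefficient of $\log T$ in the regret.

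## I. Introduction

When several devices transmit at once, a receiver observes only their sum, so the noise of each device protects all of them. With a single server, the devices can align their signals by inverting their channels, and the leakage per device decreases as $1/\sqrt K$ [3]. Chen et al. [4] use superposition in decentralized learning under the assumption that a transmitter has the same gain to all of its neighbors.

Ziaeddini, Yakimenka and Kliewer [1], [2] remove this assumption. Their nodes divide their power between a model and Gaussian noise, normalize what they receive, and correct the resulting row-stochastic mixing by its Perron vector, as in [5]. The power split is chosen by a linear program (LP) that maximizes the sum of the signal fractions subject to a per-iteration privacy condition on each link. They state an $O(\log T)$ regret bound with a coefficient that is cubic in $K$. Their LP holds a bound on the inverse Perron weights fixed, although these weights depend on the powers being chosen.

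Several neighboring problems have been studied. Ghazi et al. [6] distribute privacy noise according to a fractional dominating set, in a model with trusted neighbors and separate messages on each edge. We borrow this idea for our benchmark. Deng, Chen and Larsson [7] optimize transmit powers and receive scalings for over-the-air consensus on reciprocal channels, without privacy. Koskela and Kulkarni [8] and Bellet et al. [9] account for an observer's entire view under a given gossip matrix. Allouah et al. [10] reduce the noise by using shared secrets.

Three questions remain. How much noise does the best power allocation need? Can a nearly optimal allocation be found efficiently? How much is gained by mixing more slowly? We answer them in the worst case for static designs with independent Gaussian noise, under the per-iteration condition of Section III. The cost $W$ is the variance of the noise entering the common model. It is normalized so that a trusted server has $W=1$, while $W=K$ if each node protects itself. Our contributions are as follows.

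- **A tight noise law.** Every design has $W\ge\tau$. For the update rule of [1] and gains in $[1,R]$, the worst-case ratio of the optimal cost to $\tau$ is $\Theta(\min\{K,(R^2K)^{2/3}\})$.

- **A tight approximation exponent.** For gains in $[1,K^\nu]$, with rational $0\le\nu\le1/4$, the optimum can be approximated in polynomial time within $3K^{(2+4\nu)/3}$. Any smaller exponent is NP-hard.

- **A trade-off with mixing speed.** Suppose that each node must give total weight at least $\lambda\le1/2$ to its neighbors. Up to constant factors and an additive $O(\log K)$, the worst-case ratio is
$$\min\{K,\ \lambda^2K^2,\ \lambda^2R^2K,\ (\lambda R^2K)^{2/3}\}.$$

- **Extra links can remove the saving.** Adding a matching to a network with equal gains can raise the optimal cost from $O(K^{1/3})$ to $\Omega(K)$. For designs with bounded mixing time, this persists under exact accounting for one gradient in the linear gossip model.

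- **Favorable networks.** For arbitrary gains, cost $2$ suffices on complete graphs and cost $10\tau$ suffices on unit-disk graphs.

Sections II and III give the background and the model. Section IV describes the design rules, and Section V contains the analysis. Section VI treats specific topologies, Section VII concludes, and the Appendix relates $W$ to regret.

## II. Background and Preliminaries

### A. Learning with Row-Stochastic Mixing

The nodes minimize $F=\sum_{i=1}^K f_i$ over a compact convex set $\Omega\subset\mathbb R^m$, and their gradients have norm at most $G$. If $\mathbf x^*$ is the minimizer, the regret of node $j$ is
$$\mathcal R_j(T)=\sum_{t=1}^T\big(F(\mathbf x_{j,t})-F(\mathbf x^*)\big).$$

Let $A$ be an irreducible row-stochastic matrix with positive diagonal. It has a unique probability vector $\pi$ with $\pi^\top A=\pi^\top$. Its mixing time $t_{\rm mix}$ is the least $t\ge1$ for which every row of $A^t$ is within total variation distance $1/4$ of $\pi$. Any two rows of $A^n$ are then within total variation distance $2^{-\lfloor n/t_{\rm mix}\rfloor}$ of each other [11, Ch. 4].

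### B. Gaussian Noise

Replacing a gradient changes it by at most $2G$. Let $\kappa$ be the variance per coordinate that the Gaussian mechanism requires for this sensitivity. The calibration in [1] is
$$\kappa=\frac{8G^2\ln(1.25/\delta)}{\epsilon_{\max}^2}.$$
Any other calibration of the Gaussian mechanism changes only $\kappa$.

### C. Fractional Total Domination

Let $\mathcal N_i$ be the set of neighbors of $i$, excluding $i$ itself. The fractional total domination number is
$$\tau=\min\Big\{\sum_k\omega_k:\ \omega\ge0,\ \sum_{k\in\mathcal N_i}\omega_k\ge1\text{ for all }i\Big\}.\tag{1}$$
Clearly $\tau\ge1$. The greedy algorithm repeatedly picks a node whose neighborhood contains the most uncovered nodes. By a theorem of Lovász [12], it covers all nodes with at most $\tau(1+\ln K)$ picks.

## III. System Model

A *network* is a connected graph on $K\ge2$ nodes with bidirectional links. The link $j\to i$ has gain $h_{ji}$, which may differ from $h_{ij}$. After a common rescaling, all gains lie in $[1,R]$.

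A *design* assigns to each node $j$ an amplitude $s_j>0$, a mixing weight $\lambda_j\in(0,1)$ and a noise variance $v_j\ge0$. These are fixed throughout training. The mixing matrix is given by
$$a_{ii}=1-\lambda_i,\qquad a_{ij}=\lambda_i\frac{h_{ji}s_j}{\sum_{k\in\mathcal N_i}h_{ki}s_k}\quad(j\in\mathcal N_i).\tag{2}$$

In round $t\ge1$, node $j$ transmits $s_j(\mathbf x_{j,t}+\gamma_{t-1}\boldsymbol\zeta_{j,t})$. Here $\gamma_t$ is the step size, and the $\boldsymbol\zeta_{j,t}$ are independent centered Gaussian vectors with covariance $v_j\mathbf I_m$. Each node receives the gain-weighted sum of its neighbors' signals and updates
$$\mathbf x_{i,t+1}=\Pi_\Omega\Big(\sum_ja_{ij}(\mathbf x_{j,t}+\gamma_{t-1}\boldsymbol\zeta_{j,t})-\frac{\gamma_t}{\pi_i}\mathbf g_{i,t}\Big).\tag{3}$$
The vector $\pi$ does not depend on the data, so we compute it before training.

Replacing the latest gradient of node $j$ moves $\mathbf x_{j,t}$ by at most $2G\gamma_{t-1}/\pi_j$. Comparing this change with the noise received at node $i$ gives the privacy condition.

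**Definition 1.** A design is *private* if
$$\kappa\Big(\frac{a_{ij}}{\pi_j}\Big)^2\le\sum_{k\in\mathcal N_i}a_{ik}^2v_k\qquad\text{for every link }j\to i.\tag{4}$$
Its *cost* is $W=\sum_kw_k$, where $w_k=\pi_k^2v_k/\kappa$.

The noise entering the common model $\sum_k\pi_k\mathbf x_{k,t}$ has variance $\gamma_{t-1}^2\kappa W$ per coordinate.

A design is *standard* if $\lambda_i=d_i/(d_i+1)$, where $d_i=|\mathcal N_i|$. These are the weights of [1], and they lie in $[1/2,1)$. Let $W_{\rm std}$ be the infimum of the cost over private standard designs. For $0<\lambda\le1/2$, let $W_\lambda$ be the infimum over private designs with all $\lambda_i\ge\lambda$. Then $W_\lambda\le W_{\rm std}$.

**Remark 1 (Relation to [1]).** In the notation of [1], $s_j=\sqrt{\alpha_jP_j}$ and $\gamma_{t-1}^2v_j=\beta_j\sigma_{j,t}^2/\alpha_j$. Multiplying all amplitudes by a small constant changes neither (2) nor (4), so every design can meet the power constraints.

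The condition in [1, Theorem 1] is (4) with $1/\pi_j$ replaced by a common bound $\theta\ge\max_k1/\pi_k$. It implies (4), so our lower bounds on the cost apply to every allocation allowed there. Our upper bounds and our hardness result use the node-wise condition (4). Section VI shows that the common bound alone can lose a factor of order $K^2$.

## IV. Proposed Algorithm

The dependence of $\pi$ on the amplitudes makes (4) difficult to use. Reversing the Markov chain $A$ removes this dependence. For reciprocal channels, a related expression for the Perron vector appears in [7].

For $r\in(0,\infty)^K$, define
$$c_j=\sum_{i\in\mathcal N_j}h_{ji}r_i,\qquad b_j=\frac{\lambda_j}{c_j}.\tag{5}$$

**Lemma 1.** *Fix mixing weights $(\lambda_j)$ and a vector $w\ge0$. A private design with these values exists if and only if some $r\in(0,\infty)^K$ satisfies*
$$(h_{ji}b_j)^2\le\sum_{k\in\mathcal N_i}(h_{ki}b_k)^2w_k\qquad\text{for every link }j\to i.\tag{6}$$
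*Moreover, every private design has $W\ge\tau$.*

*Proof:* Given a design, put $r_i=\lambda_i\pi_i/\sum_{k\in\mathcal N_i}h_{ki}s_k$. Then
$$\pi_ia_{ij}=r_ih_{ji}s_j\qquad(j\in\mathcal N_i).\tag{7}$$
Stationarity gives $\lambda_j\pi_j=\sum_{i\in\mathcal N_j}\pi_ia_{ij}=s_jc_j$, that is, $b_j=s_j/\pi_j$. Hence $a_{ij}/\pi_j=(r_i/\pi_i)h_{ji}b_j$. Cancelling $(r_i/\pi_i)^2$ shows that (4) and (6) are equivalent.

Conversely, given $r$, define a stochastic matrix $Q$ by $q_{jj}=1-\lambda_j$ and $q_{ji}=b_jh_{ji}r_i$ for $i\in\mathcal N_j$. Let $\pi$ be its stationary vector, and set
$$s_j=\pi_jb_j,\qquad v_j=\kappa w_j/\pi_j^2.\tag{8}$$
Stationarity for $Q$ reads $\lambda_i\pi_i=r_i\sum_{j\in\mathcal N_i}h_{ji}s_j$, so (7) holds for the matrix (2). Summing (7) over $i\in\mathcal N_j$ shows that $\pi$ is also stationary for $A$. The equivalence above now applies.

Finally, apply (6) to a neighbor $j$ that maximizes $h_{ji}b_j$. This gives $\sum_{k\in\mathcal N_i}w_k\ge1$, so $w$ is feasible in (1). ∎

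We call such a maximizer a *strongest neighbor* of $i$. Two consequences of (6) will be used repeatedly. If $w_j\ge1$, all links leaving $j$ satisfy (6). If a strongest neighbor $k$ of $i$ has $w_k\ge1$, all links entering $i$ satisfy (6). In particular, $w\equiv1$ is always feasible and costs $K$.

Let $\omega$ solve (1), and put $r_i^0=\omega_i+1/K$. The choice $r=r^0$ gives
$$1\le c_j\le R(\tau+1)\le2R\tau\qquad\text{for all }j.\tag{9}$$

The first two design rules use standard mixing weights.

**Rule 1 (Fractional cover).** Take $r=r^0$ and $w=16R^4\tau^2\omega$.

**Rule 2 (Independent set).** Choose a maximal independent set $I$. Take $r_i=2R^2K$ on $I$ and $r_i=1$ elsewhere. Put $w=1$ on $I$ and on one strongest neighbor of each node of $I$, and put $w=0$ elsewhere.

The other two rules select a set $D$ of noise providers. They use $\lambda_j=1/2$ on $D$, and $\lambda_j=\lambda$ and $w_j=0$ outside $D$.

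**Rule 3 (Sampling).** Draw $n=\lceil16\tau\ln K\rceil$ nodes independently from the distribution $\omega/\tau$, in the spirit of randomized rounding [13]. Let $\omega'_k$ be $2\tau/n$ times the number of draws of $k$, and repeat until $\omega'$ is feasible in (1). Let $D$ be the set of drawn nodes. Take $r=r^0$ and $w_k=1+16\lambda^2R^4\tau^2\omega'_k$ on $D$.

**Rule 4 (Greedy levels).** Let $D=\{k_1,k_2,\dots\}$ be the greedy picks. Let $S_l$ be the set first covered by $k_l$, so that $|S_1|\ge|S_2|\ge\cdots$. Process the levels in order.

- If $|S_l|>R^2\tau$, put $r_i=r_i^0$ on $S_l$.
- Otherwise, put $r_i=M_l/h_{k_li}$ on $S_l$. Choose $M_l$ large enough that $r_i\ge r_i^0$ on $S_l$ and
$$M_l\ge\sum_{i\in\mathcal N_{k_l}\setminus S_l}h_{k_li}r_i.$$
This sum involves only earlier levels.

Take $w_{k_l}=1+16\lambda^2\min\{|S_l|,R^2\tau\}^2$.

> **Algorithm 1: Power-privacy control**
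>
> 1. Solve the LP (1).
> 2. Form the candidate $w\equiv1$, with standard weights and $r=r^0$, and the candidates of Rules 1 and 2.
> 3. If mixing weights as small as $\lambda$ are allowed, add the candidates of Rules 3 and 4.
> 4. Select the cheapest candidate, and recover its amplitudes and variances from (8).

For rational inputs, Rule 3 takes expected polynomial time, as shown below. All other steps take deterministic polynomial time.

## V. Theoretical Analysis

### A. Achievable Noise

**Theorem 1.** *For every network, every maximal independent set $I$ and every $0<\lambda\le1/2$, the candidates of Algorithm 1 are private and give*
$$W_{\rm std}\le\min\{K,\ 16R^4\tau^3,\ 2|I|\},\tag{10}$$
$$W_\lambda\le18\tau\ln K+32\lambda^2\min\{K^2,\ R^2\tau K,\ R^4\tau^3\}.\tag{11}$$

*Proof:* We verify (6) for each rule.

*Rule 1.* By (9), every $h_{ji}b_j$ lies in $[1/(4R\tau),R]$. The left side of (6) is therefore at most $R^2$, and the right side is at least $R^2\sum_{k\in\mathcal N_i}\omega_k\ge R^2$. The cost is $16R^4\tau^3$.

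*Rule 2.* A node $j\notin I$ has a neighbor in $I$, so $c_j\ge2R^2K$ and $h_{ji}b_j\le1/(2RK)$. A node $k\in I$ has no neighbor in $I$, so $c_k\le RK$ and $h_{ki}b_k\ge1/(2RK)$. Thus every receiver outside $I$ has a strongest neighbor in $I$. The receivers in $I$ are covered by construction, and the cost is at most $2|I|$.

*Rule 3.* The number of draws in $\mathcal N_i$ has mean at least $n/\tau\ge16\ln K$. By the Chernoff bound, it is below $n/(2\tau)$ with probability at most $K^{-2}$. Each attempt therefore succeeds with probability at least $1/2$.

Links leaving $D$ satisfy (6) because $w\ge1$ on $D$. For $j\notin D$, (9) gives $h_{ji}b_j\le\lambda R$. Since $h_{ki}b_k\ge1/(4R\tau)$ for $k\in D$, the right side of (6) is at least
$$\lambda^2R^2\sum_{k\in\mathcal N_i}\omega'_k\ge\lambda^2R^2.$$
Since $\sum_k\omega'_k=2\tau$, the cost is at most $n+32\lambda^2R^4\tau^3$. Also $n\le18\tau\ln K$.

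*Rule 4.* Again only links $j\to i$ with $j\notin D$ need checking. Let $i\in S_l$. Because $r\ge r^0$, we have $c_j\ge1$.

If $|S_l|>R^2\tau$, all neighbors of $k_l$ lie in $S_1\cup\dots\cup S_l$, where $r=r^0$. Hence $c_{k_l}\le2R\tau$, and
$$\frac{h_{ji}b_j}{h_{k_li}b_{k_l}}\le4\lambda R^2\tau.$$
Otherwise $c_{k_l}\le2|S_l|M_l$, so $h_{k_li}b_{k_l}\ge1/(4|S_l|r_i)$. Also $c_j\ge h_{ji}r_i$, so $h_{ji}b_j\le\lambda/r_i$. The same ratio is then at most $4\lambda|S_l|$.

In both cases $w_{k_l}$ exceeds the squared ratio, which proves (6). Since $\sum_l|S_l|=K$, the cost is at most
$$\tau(1+\ln K)+16\lambda^2\min\{K^2,R^2\tau K\}.$$
Taking the cheaper of Rules 3 and 4 gives (11). ∎

### B. A Family of Difficult Networks

A single construction yields both the polynomial lower bounds and the hardness result. In it, a hub can cheaply protect its listeners only if it is stronger there than the competing sources. Weakening a source, however, also weakens some hubs.

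Let $\mathcal T$ be a finite set of *types*. Let $\mathcal C$ be a list of pairs $(O,U)$ of nonempty subsets of $\mathcal T$ with $|U|\le2$. We call $\mathcal C$ *orderable* if some $\phi:\mathcal T\to\mathbb R$ satisfies
$$\min_{t\in O}\phi(t)<\max_{t\in U}\phi(t)\qquad\text{for all }(O,U)\in\mathcal C.\tag{12}$$

Given integers $B\ge1$ and $N\ge2$, construct the following graph. All gains are symmetric.

1. For each type $t$ and each block $l\in\{1,\dots,B\}$, create a *hub* $o_{t,l}$ and an *anchor* $u_{t,l}$. Join every hub to every anchor of the same type, with gain $R$.
2. For each $(O,U)\in\mathcal C$ and each block $l$, create $N$ couples, each consisting of a *source* $p$ and a *listener* $e$. Join $p$ to $e$ with gain $R$. With gain $1$, join $e$ to $o_{t,l}$ for all $t\in O$, and join $p$ to $u_{t,l}$ for all $t\in U$.

There are $2B(|\mathcal T|+N|\mathcal C|)$ nodes. Every node is adjacent to a hub or an anchor, so $\tau\le2B|\mathcal T|$. We use only instances in which the graph is connected.

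**Lemma 2.**

*(a) If $\mathcal C$ is orderable, then $W_{\rm std}\le4B|\mathcal T|$.*

*(b) Suppose that $\mathcal C$ is not orderable and that $\lambda_p\ge\lambda>0$ for all sources but at most one. If $r>0$ and $w\ge0$ satisfy (6) on all links from sources to listeners, then*
$$\sum_kw_k\ge\frac B{144}\min\{N,\ \lambda^2N^2,\ \lambda^2R^4B^2\}.\tag{13}$$

*Proof:* (a) Replacing values by ranks, assume that $\phi$ takes values in $\{1,\dots,n\}$. Put $r=M^{\phi(t)}$ on anchors of type $t$, $r=M^{n+1-\phi(t)}$ on hubs of type $t$, and $r=1$ elsewhere. As $M\to\infty$ with the graph fixed, the sums (5) have the following orders.

| Node | Order of $c$ |
|---|---|
| Hub of type $t$ | $M^{\phi(t)}$ |
| Source of $(O,U)$ | $M^{\max_U\phi}$ |
| Anchor of type $t$ | $M^{n+1-\phi(t)}$ |
| Listener of $(O,U)$ | $M^{n+1-\min_O\phi}$ |

By (12), for large $M$ every listener has a hub as a strongest neighbor, and every source has an anchor as a strongest neighbor. Put $w=1$ on all hubs and anchors and on one strongest neighbor of each of them. Then (6) holds everywhere, at cost at most $4B|\mathcal T|$.

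(b) Define $\phi(t)=\sum_lr_{u_{t,l}}$. Some pair $(O,U)$ violates (12), so
$$\min_O\phi\ge\max_U\phi=:\phi^*.$$
We consider only the couples of this pair. The numbers $\sigma_l=\sum_{t\in U}r_{u_{t,l}}/\phi^*$ sum to at most $2$. Hence at least $B/2$ blocks have $\sigma_l\le4/B$. Fix one such block.

Let $E$ be the sum of $r_e$ over its $N$ listeners. More than $N/2$ of them have $r_e\le2E/N$. Discarding the exceptional source, if there is one, leaves at least $\lfloor N/2\rfloor\ge N/3$ couples $(p,e)$ with $r_e\le2E/N$ and $\lambda_p\ge\lambda$.

For such a couple and any hub $o=o_{t,l}$ with $t\in O$,
$$c_p=\sigma_l\phi^*+Rr_e,\qquad c_o\ge R\phi^*+E.$$
Consequently,
$$\frac{b_o}{Rb_p}\le\frac{c_p}{\lambda Rc_o}\le\frac1\lambda\Big(\frac{\sigma_l}{R^2}+\frac{r_e}E\Big)\le\frac6{\lambda\min\{R^2B,N\}}=:\xi.$$
Condition (6) on the link $p\to e$ now implies
$$1\le w_p+\xi^2\sum_{t\in O}w_{o_{t,l}}.$$
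Either the hubs of this block have total cost at least $1/(2\xi^2)$, or each of at least $N/3$ sources has $w_p\ge1/2$. The block therefore costs at least
$$\min\Big\{\frac N6,\ \frac{\lambda^2\min\{R^2B,N\}^2}{72}\Big\}.$$
Different blocks contain different nodes. Summing over at least $B/2$ blocks proves (13). ∎

Write $\mathcal G(B,N,R)$ for the instance with $\mathcal T=\{0\}$ and the single pair $(\{0\},\{0\})$. It is connected, its list is not orderable, it has $2B(N+1)$ nodes, and $\tau\le2B$.

### C. The Worst-Case Price of Multicasting

Let $P_{\rm std}(K,R)$ and $P_\lambda(K,R)$ be the suprema of $W_{\rm std}/\tau$ and $W_\lambda/\tau$ over networks with at most $K$ nodes and gains in $[1,R]$. Define
$$\Phi=\min\{K,\ \lambda^2K^2,\ \lambda^2R^2K,\ (\lambda R^2K)^{2/3}\}.$$

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $K\ge2$, $R\ge1$ and $0<\lambda\le1/2$,*
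$$c\min\{K,(R^2K)^{2/3}\}\le P_{\rm std}(K,R)\le\min\{K,3(R^2K)^{2/3}\},\tag{14}$$
$$c\big(\Phi+\min\{R^2,\ln K\}\big)\le P_\lambda(K,R)\le32\Phi+18\ln K.\tag{15}$$
*The lower bounds hold with symmetric gains.*

The two sides of (15) agree up to a constant factor whenever $\Phi\ge\ln K$ or $R^2\ge\ln K$.

*Proof:* *Upper bounds.* For every $a>0$,
$$\min\{K/\tau,\ a\tau^2\}\le(K/\tau)^{2/3}(a\tau^2)^{1/3}=a^{1/3}K^{2/3}.$$
Dividing (10) by $\tau$ and taking $a=16R^4$ gives the upper bound in (14). By (11), $W_\lambda\le K$ and $\tau\ge1$,
$$W_\lambda/\tau\le18\ln K+32\min\{K/\tau,\ \lambda^2K^2,\ \lambda^2R^2K,\ \lambda^2R^4\tau^2\}.$$
Taking $a=\lambda^2R^4$ gives the upper bound in (15).

*The term $\Phi$.* Let $\Phi'$ be the value of $\Phi$ at $K'=K/8$, so that $\Phi'\ge\Phi/64$. If $\Phi'<1$, it suffices that $P_\lambda\ge1$. Otherwise put
$$N_0=\max\{\Phi',\sqrt{\Phi'}/\lambda\},\qquad B_0=K'/N_0.$$
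Then $N_0\ge2$. The first two terms in the definition of $\Phi'$ give $N_0\le K'$, so $B_0\ge1$. The last two terms give $\lambda R^2B_0\ge\sqrt{\Phi'}$.

The network $\mathcal G(\lceil B_0\rceil,\lceil N_0\rceil,R)$ has at most $4B_0(N_0+2)\le K$ nodes. All three terms in the minimum of (13) are at least $\Phi'$. Hence $W_\lambda/\tau\ge\Phi'/288$ on this network.

For $\lambda=1/2$ we have $\Phi\ge\frac14\min\{K,(R^2K)^{2/3}\}$. Since $W_{\rm std}\ge W_{1/2}$, the lower bound in (14) follows.

*The logarithmic term.* We may assume $K\ge16$. Let $n$ be the largest even integer with $4^n\le K$, and start from a clique on $n$ nodes with unit gains. For every set $S$ of $n/2$ clique nodes and every $j\in S$, add a node adjacent to $S$. Its link with $j$ has gain $R$, and its other links have gain $1$. There are at most $4^n$ nodes, and weight $2/n$ on each clique node shows that $\tau\le2$.

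Consider any private design. If at least $n/2$ clique nodes have $w\ge1/2$, then $W\ge n/4$. Otherwise choose $S$ among the clique nodes with $w<1/2$, and let $j$ maximize $b_j$ on $S$. At the node added for $(S,j)$, condition (6) gives $1\le w_j+W/R^2$, so $W\ge R^2/2$. Thus $P_\lambda\ge\min\{n/8,R^2/4\}$. Averaging this with the bound involving $\Phi$ completes (15). ∎

### D. Computational Complexity

Since $W_{\rm std}\ge\tau$, the proof of (14) shows that Algorithm 1 approximates $W_{\rm std}$ within $3K^{(2+4\nu)/3}$ whenever $R\le K^\nu$. This exponent is optimal unless $\mathrm P=\mathrm{NP}$.

**Theorem 3.** *Fix a rational $\nu\in[0,1/4]$ and $0<\eta<2/3$. On networks with symmetric integer gains in $[1,K^\nu]$, it is NP-hard to approximate $W_{\rm std}$ within $K^{(2+4\nu)/3-\eta}$. In particular, the factor is $K^{2/3-\eta}$ for equal gains and $K^{1-\eta}$ for general gains.*

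*Proof:* Given a 3-SAT formula, let $\mathcal T$ consist of a type $0$ and the two literals of each variable. Let $\mathcal C$ contain $(O,\{0\})$ for each clause with literal set $O$, and $(\{0\},\{x,\bar x\})$ for each variable $x$. The pairs of the second kind make the graph connected.

A satisfying assignment gives a solution of (12): take $\phi=1$ on true literals, $\phi(0)=2$, and $\phi=3$ on false literals. Conversely, suppose that $\phi$ solves (12). The literals $t$ with $\phi(t)<\phi(0)$ meet every clause and include no complementary pair, so they extend to a satisfying assignment. Hence $\mathcal C$ is orderable exactly when the formula is satisfiable.

Let $n=|\mathcal T|+|\mathcal C|$ and $z=n^k$. Here $k$ is a fixed multiple of the denominator of $\nu$, large enough that $z^{3\eta}>4608n^2$ for all $n\ge2$. Take the integers
$$R=z^{3\nu},\qquad B=z^{1-4\nu},\qquad N=R^4B^2=z^{2+4\nu}.$$
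Then $z^3\le K\le2nz^3$. The network has polynomial size, and $R\le K^\nu$.

By Lemma 2, a satisfiable formula gives $W_{\rm std}\le4Bn$. An unsatisfiable formula gives $W_{\rm std}\ge BN/576$, by (13) with $\lambda=1/2$. The ratio of these thresholds is
$$\frac N{2304n}\ge\frac{K^{(2+4\nu)/3}}{4608n^2}>K^{(2+4\nu)/3-\eta}.$$
An approximation within this factor would therefore decide satisfiability. ∎

### E. Mixing Time and Exact Accounting

Condition (4) counts only the noise of the current round. We now check that, for fast-mixing designs, older noise does not remove the obstruction.

In the *linear model*, we drop the projection from (3), set $\gamma_t=1$, and let the gradients be fixed vectors. This is the non-adaptive gossip setting of [8]. The view of a node consists of its own gradients and noise and all of its receptions.

We call a design *view-private* if the following holds for all $i\ne j$ and all $t$. Changing the single vector $\mathbf g_{j,t}$ by at most $2G$ shifts every linear statistic of the view of $i$ by at most $2G/\sqrt\kappa$ standard deviations. Since the view is Gaussian with a fixed covariance, this is exactly the guarantee of the Gaussian mechanism of Section II-B, applied to the entire view.

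**Theorem 4.** *For $B\ge2$, let $\mathcal G=\mathcal G(B,B^2,1)$, which has $K=2B^3+2B$ nodes and equal gains. Obtain $\mathcal G^-$ by deleting the matching between sources and listeners. The following hold with absolute constants.*

*(a) $W_{\rm std}\le4B=O(K^{1/3})$ on $\mathcal G^-$, whereas $W_{\rm std}=\Omega(K)$ on $\mathcal G$.*

*(b) On $\mathcal G^-$, some design with $W=4B$ and $t_{\rm mix}=O(1)$ is both private and view-private.*

*(c) On $\mathcal G$, every private design has $W=\Omega(K/t_{\rm mix}^2)$, and every view-private design has $W=\Omega(K/t_{\rm mix}^3)$.*

*Proof:* (a) In $\mathcal G^-$, each source or listener has a single neighbor, which is an anchor or a hub. It suffices to put $w=1$ on the hubs and anchors and on one strongest neighbor of each. On $\mathcal G$, (13) gives $W_{\rm std}\ge B^3/576$.

For the remaining parts, note that symmetric gains make $A$ reversible, with $\pi_ia_{ij}$ proportional to $s_ih_{ji}s_j$. In the linear model, the variables $\mathbf X_{k,t}=\pi_k(\mathbf x_{k,t}+\boldsymbol\zeta_{k,t})$ therefore satisfy
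$$\mathbf X_{k,t+1}=\sum_ja_{jk}\mathbf X_{j,t}-\mathbf g_{k,t}+\pi_k\boldsymbol\zeta_{k,t+1}.\tag{16}$$
The last term has variance $\kappa w_k$ per coordinate. Node $i$ receives $\sum_{k\in\mathcal N_i}b_k\mathbf X_{k,t}$, where $b_k=s_k/\pi_k$ has the form (5) by the proof of Lemma 1.

(b) Take all $\lambda_j=1/2$. Put $s=1/B$ on hubs and anchors, and $s=1/B^2$ elsewhere. Put $w=1$ on the hubs, the anchors, one listener per hub and one source per anchor, and $w=0$ elsewhere. The listeners of a hub have equal $b$, as do the sources of an anchor. Hence (6) holds and $W=4B$.

Under $A$, a hub moves to a uniformly random anchor with probability $1/4$, and an anchor moves to a uniformly random hub with probability $1/4$. Every other node moves to its only neighbor with probability $1/2$. Each row of $A^3$ is therefore at least $1/32$ times the uniform distribution on the anchors, which gives $t_{\rm mix}=O(1)$.

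For view privacy, we may assume by symmetry that $i$ is a listener or a hub. By (16), changing $\mathbf g_{j,t}$ creates a perturbation $\boldsymbol\Delta$ at $j$, with $\|\boldsymbol\Delta\|\le2G$. It spreads according to the law of the walk $A$ started at $j$.

If $i$ is a listener, let $S$ consist of its hub. If $i$ is a hub and $j$ is not one of its listeners, let $S$ be the set of anchors. In both cases, the walk cannot reach $i$ or a neighbor of $i$ before it first visits $S$. Shift the noise terms in (16) at the nodes of $S$ so as to cancel the perturbation on arrival. The shifts are $-\boldsymbol\Delta$ times first-passage probabilities, whose squares sum to at most $1$. The view of $i$ is then unchanged.

If $j$ is a listener of the hub $i$, shift the noise term of the noisy listener of $i$ by $-\boldsymbol\Delta$ in round $t+1$. The two perturbations remain opposite and cancel at $i$ in every round.

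In each case the gradient change is offset by noise shifts of total squared norm at most $4G^2$, at nodes other than $i$ with $w=1$. The Cauchy–Schwarz inequality gives view privacy.

(c) All nodes but at most one have $\pi_j\le1/2$. For these nodes,
$$1-\lambda_jt_{\rm mix}\le(1-\lambda_j)^{t_{\rm mix}}\le[A^{t_{\rm mix}}]_{jj}\le\frac34.$$
Thus Lemma 2(b) applies with $\lambda=1/(4t_{\rm mix})$. For private designs it gives $W\ge B^3/(2304t_{\rm mix}^2)$.

Now consider a view-private design and fix $t$. Let $\kappa\tilde w_k$ be the variance of one coordinate of $\mathbf X_{k,t+1}-\mathbf X_{k,t}$. Each row of $A^{n+1}$ is a convex combination of rows of $A^n$. By Section II-A, each row of $A^{n+1}-A^n$ therefore has $\ell_1$ norm, and hence $\ell_2$ norm, at most $2\cdot2^{-\lfloor n/t_{\rm mix}\rfloor}$. Unrolling (16) and using independence gives
$$\sum_k\tilde w_k\le W\Big(1+4\sum_{n\ge0}4^{-\lfloor n/t_{\rm mix}\rfloor}\Big)\le7t_{\rm mix}W.$$

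Let $e$ be a listener with source $p$ and hub $o$. Change the first coordinate of $\mathbf g_{p,t}$ by $2G$. In that coordinate, the difference between the receptions of $e$ in rounds $t+1$ and $t$ shifts by $2Gb_p$. Its variance is at most $2\kappa(b_p^2\tilde w_p+b_o^2\tilde w_o)$. View privacy forces
$$b_p^2\le2b_p^2\tilde w_p+2b_o^2\tilde w_o.$$
So $2\tilde w$ satisfies (6) on all links from sources to listeners. Lemma 2(b) gives $14t_{\rm mix}W\ge B^3/(2304t_{\rm mix}^2)$. ∎

### F. Convergence Rate

The last theorem converts noise cost into regret.

**Theorem 5.** *Suppose that each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient on $\Omega$, that $\mathbf g_{i,t}=\nabla f_i(\mathbf x_{i,t})$, and that $\mathbf x^*$ is interior to $\Omega$. Fix a design of cost $W$, and let $\gamma_t=\gamma/(t+1)$. For every $\gamma>0$ and every node $j$,*
$$\liminf_{T\to\infty}\frac{\mathbb E\,\mathcal R_j(T)}{\ln T}\ge\frac{\mu^2}{L^2}\cdot\frac{m\kappa W}{2K\mu}.$$
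*For $\gamma=1/(K\mu)$,*
$$\limsup_{T\to\infty}\frac{\mathbb E\,\mathcal R_j(T)}{\ln T}\le\frac L\mu\cdot\frac{m\kappa W}{2K\mu}.$$

The proof, given in the Appendix, is a stochastic approximation argument of the kind introduced by Chung [14].

For the losses $f_i(\mathbf x)=\frac\mu2\|\mathbf x-\mathbf z_i\|^2$, the two bounds coincide. The best coefficient of $\ln T$ over private standard designs and all $\gamma$ is then exactly $m\kappa W_{\rm std}/(2K\mu)$. Theorems 2 and 3 thus apply directly to this coefficient.

## VI. Analytical Examples

The following cases can be evaluated in closed form, so no simulations are needed.

**Complete graphs.** A single node is a maximal independent set, so $W_{\rm std}\le2$ for arbitrary gains. Under the assumptions of Theorem 5, the regret coefficient is at most $Lm\kappa/(K\mu^2)$, which decreases with $K$. The coefficient stated in [1], without smoothness, grows as $K^3$.

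**Rings.** Summing the constraints of (1) gives $\tau\ge K/2$. No private design saves more than a factor $2$ over $w\equiv1$.

**Unit-disk graphs.** A neighborhood contains at most five pairwise nonadjacent nodes [15]. Hence every independent set satisfies
$$|I|\le\sum_{i\in I}\sum_{k\in\mathcal N_i}\omega_k\le5\tau.$$
Rule 2 gives $W_{\rm std}\le10\tau$ for arbitrary gains.

**Stars.** Here $W_{\rm std}=\tau=2$, by Rule 2 with $I$ consisting of the center $o$. Now impose the common bound $\theta$ of [1]. Under standard weights, stationarity at $o$ shows that the leaves have average Perron weight $2\pi_o/K$, so $\theta\ge K/(2\pi_o)$. A leaf hears only the center, which forces $v_o\ge\kappa\theta^2$. Every allocation satisfying that condition therefore has $W\ge K^2/4$.

## VII. Conclusion

Under per-iteration link privacy, static power control for the update of [1] loses a worst-case factor $\Theta(\min\{K,(R^2K)^{2/3}\})$ relative to ideal noise sharing. The same exponent is the limit of polynomial-time approximation unless $\mathrm P=\mathrm{NP}$. Slower mixing reduces the loss. With equal gains, (15) shows that the worst-case loss is $O(\log K)$ exactly when $\lambda=O(\sqrt{(\log K)/K})$.

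These results do not cover time-varying powers, correlated noise, or the cumulative privacy of a record used in many rounds. Our designs may also use very unequal amplitudes. This has no cost in the model of [1], but it would have one in the presence of thermal noise.

## Appendix: Proof of Convergence

Write $Z_t=O(\varphi_t)$ if all moments of $\|Z_t\|/\varphi_t$ are bounded in $t$. The bounds may depend on the design and the losses. Put $\bar{\mathbf x}_t=\sum_i\pi_i\mathbf x_{i,t}$ and $\mathbf e_t=\bar{\mathbf x}_t-\mathbf x^*$. Since $\nabla F(\mathbf x^*)=0$,
$$K\mu\|\mathbf e_t\|^2\le\langle\mathbf e_t,\nabla F(\bar{\mathbf x}_t)\rangle\le KL\|\mathbf e_t\|^2.\tag{17}$$

*Step 1: Consensus.* Let $\mathbf p_{i,t}$ be $\mathbf x_{i,t+1}$ minus the argument of the projection in (3). Since $\sum_ja_{ij}\mathbf x_{j,t}\in\Omega$, we have $\mathbf p_{i,t}=O(1/t)$. Hence
$$\mathbf x_{i,t+1}=\sum_ja_{ij}\mathbf x_{j,t}+O(1/t).$$
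The powers of $A$ converge geometrically to $\mathbf 1\pi^\top$, so $\mathbf x_{i,t}-\bar{\mathbf x}_t=O(1/t)$. Averaging (3) with weights $\pi$ and using smoothness gives
$$\mathbf e_{t+1}=\mathbf e_t-\gamma_t\nabla F(\bar{\mathbf x}_t)+\gamma_{t-1}\bar{\boldsymbol\zeta}_t+\bar{\mathbf p}_t+O(t^{-2}).\tag{18}$$
Bars denote $\pi$-averages. The vector $\bar{\boldsymbol\zeta}_t$ is independent of $\mathbf e_t$ and has covariance $\kappa W\mathbf I_m$.

*Step 2: The projection is negligible.* The projection inequality gives $\langle\mathbf p_{i,t},\mathbf x_{i,t+1}-\mathbf x^*\rangle\le0$. Since $\mathbf x_{i,t+1}-\mathbf x^*=\mathbf e_t+O(1/t)$, it follows that $\langle\mathbf e_t,\bar{\mathbf p}_t\rangle\le O(t^{-2})$. By (17) and (18),
$$\|\mathbf e_{t+1}\|^2\le(1-2K\mu\gamma_t)\|\mathbf e_t\|^2+2\gamma_{t-1}\langle\mathbf e_t,\bar{\boldsymbol\zeta}_t\rangle+O(t^{-2}).$$

Unroll this inequality from a time after which $2K\mu\gamma_t<1$. The contribution of time $n$ has weight at most a constant times $(n/t)^{2K\mu\gamma}$. The middle terms are martingale differences of size $O(1/n)$, because $\Omega$ is bounded. The Burkholder and Minkowski inequalities give $\|\mathbf e_t\|^2=O(t^{-a})$ for any $0<a<\min\{2K\mu\gamma,1/2\}$.

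The argument of each projection is thus $\mathbf x^*+O(t^{-a/2})$. Since $\mathbf x^*$ is interior and all moments are controlled, the probability that a projection acts decays faster than any power of $t$. The Cauchy–Schwarz inequality then gives $\bar{\mathbf p}_t=O(t^{-3})$.

*Step 3: The leading constant.* Square (18) and take expectations. As $\mathbf e_t\to0$ in every moment,
$$\mathbb E\|\mathbf e_{t+1}\|^2=\mathbb E\|\mathbf e_t\|^2-2\gamma_t\mathbb E\langle\mathbf e_t,\nabla F(\bar{\mathbf x}_t)\rangle+\frac{\gamma^2m\kappa W+o(1)}{t^2}.$$
Put $V_t=t\,\mathbb E\|\mathbf e_t\|^2$. Using (17) and $2KL\gamma-1\le(KL\gamma)^2$, we obtain
$$V_{t+1}\ge V_t+\frac{\gamma^2}t\big(m\kappa W-K^2L^2V_t+o(1)\big).$$
Because $\sum_t1/t$ diverges, $\liminf_t V_t\ge m\kappa W/(KL)^2$. For $\gamma=1/(K\mu)$, the other side of (17) gives
$$V_{t+1}\le V_t+\frac1t\Big(\frac{m\kappa W}{K^2\mu^2}-V_t+o(1)\Big),$$
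so $\limsup_t V_t\le m\kappa W/(K\mu)^2$.

By Step 1, the same limiting bounds hold for $t\,\mathbb E\|\mathbf x_{j,t}-\mathbf x^*\|^2$. Finally,
$$\frac{K\mu}2\|\mathbf x-\mathbf x^*\|^2\le F(\mathbf x)-F(\mathbf x^*)\le\frac{KL}2\|\mathbf x-\mathbf x^*\|^2.$$
Summing over $t\le T$ proves Theorem 5. ∎
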